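\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Quadratic Variation Bounds for Critically Tikhonov-Regularized Second-Order Primal-Dual Dynamics and for Halpern's Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tikhonov regularization drives inertial primal-dual dynamics to the minimum-norm saddle point, but no rate for this convergence holds uniformly over all problems. We prove a uniform estimate of another kind for the second-order system of Zhang and Zhang, applied to smooth convex-concave bilinear problems in Hilbert spaces. Let $\alpha$, $\beta$ and $\epsilon$ be its damping, time-scaling and regularization coefficients. Suppose that their three compatibility conditions hold with a uniform margin, that $t^2\beta\epsilon$ is nondecreasing up to a constant factor, and that the regularization is critical, meaning $t\beta\epsilon\asymp\alpha$. Then the quadratic variation of the trajectory is bounded in terms of the initial data and the norm of the solution. Hence the trajectory makes only $\mathcal O(\delta^{-2})$ jumps of size $\delta$, in any dimension and without an error bound or a path-motion condition. For inverse-time damping, power time scaling, strictly admissible extrapolation and bounded $t^2\beta\epsilon$, a uniform jump bound exists exactly when the regularization is critical. We also prove the quadratic variation bound for Halpern's iteration with weights $1/(n+1)$, for every nonexpansive map with a fixed point in a Hilbert space. This extends a theorem of Jones, Ostrovskii and Rosenblatt from linear to nonlinear maps. Finally, no deterministic first-order method that always converges to the minimum-norm solution has a dimension-free jump bound of smaller order.
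\end{abstract}

\section{Introduction}

Second-order dynamical systems are a standard model of accelerated optimization methods, and a vanishing Tikhonov term is the standard way to make their trajectories converge in norm to a distinguished solution. In this theory the function values come with explicit rates, whereas the convergence of the trajectory is usually a qualitative statement. This paper asks how much of that statement can be made quantitative without any regularity assumption on the solution set.

For the minimization of a convex function $f$, Attouch et al.\ \cite{ACR} added a Tikhonov term to the system of Su et al.\ \cite{SBC} and studied
\[
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0 .
\]
They found that rapid decay of $\epsilon$ preserves acceleration, that slow decay favors the minimum-norm minimizer, and that the order $t^{-2}$ separates the two regimes. For first-order monotone flows, Cominetti et al.\ \cite{CPS} proved strong convergence without assuming that the Tikhonov path has finite length, and Bo\c{t} and Nguyen \cite{BN} obtained rates for the residual.

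Our setting is the bilinear saddle point problem
\begin{equation}\label{problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\ip{Kx}{y}-g(y),
\end{equation}
with real Hilbert spaces $\mathcal X,\mathcal Y$ and smooth convex functions $f,g$. He et al.\ \cite{HHF} derived gap estimates for second-order primal-dual dynamics with general coefficients. Sun et al.\ \cite{SHL} added Tikhonov terms and proved strong convergence for trajectories that eventually stay inside or outside a certain ball. With $\mathcal L_t(x,y):=\mathcal L(x,y)+\frac{\epsilon(t)}2(\|x\|^2-\|y\|^2)$, Zhang and Zhang \cite{ZZ} considered, in finite dimensions, the system
\begin{equation}\label{GTRD}\tag{GTRD}
\begin{cases}
\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\nabla_x\mathcal L_t\big(x(t),y(t)+\theta t\dot y(t)\big)=0,\\
\ddot y(t)+\alpha(t)\dot y(t)-\beta(t)\nabla_y\mathcal L_t\big(x(t)+\theta t\dot x(t),y(t)\big)=0.
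\end{cases}
\end{equation}
They proposed to explain strong convergence by the motion of the saddle point $z_t$ of $\mathcal L_t$. Their Theorem 4.1 does so under a path-motion condition, which they verify for a logarithmically decaying $\epsilon$. Li and Xiao \cite{LX1,LX2} have since combined strong convergence with $o(t^{-2})$ rates for $\epsilon(t)=c/t^2$, in a mixed-order system and in a Hessian-damped system.

None of these strong convergence theorems can be given a uniform rate. If $f(x)=\lambda(x-1)^2$ with small $\lambda>0$, then a trajectory starting at rest at $0$ stays near $0$ for an arbitrarily long time, although the solution is $1$. Rates therefore need further assumptions, such as the error bounds in \cite{BGBS}.

The mean ergodic theorem meets the same obstacle, and there it is overcome by bounding \emph{how often} the averages move. Jones, Ostrovskii and Rosenblatt \cite{JOR} showed that the ergodic averages of a linear contraction on a Hilbert space have uniformly bounded quadratic variation
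\[
V(z):=\sup_{t_1<\dots<t_n}\Big(\sum_{i<n}\|z(t_{i+1})-z(t_i)\|^2\Big)^{1/2};
\]
see also \cite{AR}. The nonlinear counterpart of these averages is Halpern's iteration \cite{Hal}, which converges strongly by Wittmann's theorem \cite{Wit}. The uniform results known to us for it are rates of metastability \cite{Koh}, which in general do not yield bounds on the number of jumps \cite{KS}. We know of no dimension-free variation bound for it or for Tikhonov-regularized inertial dynamics.

Our contributions are the following.
\begin{itemize}
\item[(1)] Suppose that the compatibility conditions of \cite{ZZ} hold with a uniform margin, that $t^2\beta\epsilon$ is nondecreasing up to a constant factor, and that $\alpha=\mathcal O(t\beta\epsilon)$. We show that the deviation of $z(t)=(x(t),y(t))$ from $z_t$ is square summable over geometric time intervals, with no path-motion condition (Theorem \ref{track}).
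\item[(2)] If moreover $t\beta\epsilon\asymp\alpha$, then $V(z)\le CM$ (Theorem \ref{main}). Here $M$ measures the initial data and the solution, and $C$ depends neither on the problem nor on the spaces.
\item[(3)] For Halpern's iteration with weights $1/(n+1)$ in a Hilbert space, the quadratic variation is at most $31$ times the distance from the starting point to the fixed point set (Theorem \ref{halpern}). This gives an explicit primal-dual method with the same type of bound.
\item[(4)] Among dimension-free bounds, the resulting order $\delta^{-2}$ for the number of $\delta$-jumps is optimal over all deterministic first-order methods that select the minimum-norm solution (Theorem \ref{lower}). For $\alpha(t)=\alpha_0/t$ with $\alpha_0>1$ and $\beta(t)=t^m$ with $m\ge0$, there is no uniform jump bound if $\liminf t^2\beta\epsilon=0$ (Theorem \ref{weak}).
\end{itemize}

Section \ref{s2} fixes the setting. Section \ref{s3} treats the trajectories of \eqref{GTRD}, and Section \ref{s4} treats Halpern's iteration. Section \ref{s5} contains the examples that show sharpness, and Section \ref{s6} summarizes what remains open.

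\section{Preliminaries and Well-Posedness}\label{s2}

This section records two facts about problem \eqref{problem}, defines the quantities to be estimated, and states the coefficient conditions.

\subsection{The Saddle Operator and the Regularized Saddle Path}

\begin{assumption}\label{ass}
The functions $f$ and $g$ are convex with Lipschitz continuous gradients, $K:\mathcal X\to\mathcal Y$ is bounded and linear, and the saddle point set $\Omega$ is nonempty. The constants $\theta,t_0$ and the $\mathcal C^1$ functions $\alpha,\beta,\epsilon$ on $[t_0,\infty)$ are positive, and $\epsilon$ is nonincreasing with limit $0$.
\end{assumption}

For $z=(x,y)$ and $w=(w_x,w_y)$ in $\mathcal X\times\mathcal Y$, put
\begin{gather*}
F(z)=f(x)+g(y),\qquad Jz=(K^*y,-Kx),\qquad A=\nabla F+J,\\
G_w(z)=\mathcal L(x,w_y)-\mathcal L(w_x,y)=F(z)-F(w)+\ip{Jw}{z}.
\end{gather*}
The operator $J$ is skew, $A$ is maximally monotone, and $\Omega=A^{-1}(0)$. Let $\hat z=\operatorname{Proj}_\Omega0$ and $R=\|\hat z\|$. Convexity and skewness give
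\begin{equation}\label{gap}
\ip{Aw}{z-w}\le G_w(z)\le\ip{\nabla F(z)+Jw}{z-w}=\ip{Az}{z-w}.
\end{equation}

\begin{lemma}\label{omega}
Every $z^*\in\Omega$ satisfies $Jz^*=J\hat z$ and $G_{z^*}=G_{\hat z}\ge0$.
\end{lemma}

\begin{proof}
Both functions are nonnegative by \eqref{gap}. Since $G_{\hat z}(z^*)=-G_{z^*}(\hat z)$, both of these values vanish. Thus $z^*$ minimizes $G_{\hat z}$, and $\nabla F(z^*)+J\hat z=0=\nabla F(z^*)+Jz^*$. It follows that $G_{z^*}-G_{\hat z}$ is constant, and it vanishes at $\hat z$.
\end{proof}

For $\sigma>0$, let $w_\sigma$ be the unique solution of $Aw+\sigma w=0$, and let $w_0=\hat z$. Then $z_t=w_{\epsilon(t)}$. It is classical that $w_\sigma\to\hat z$ strongly as $\sigma\downarrow0$ \cite[Theorem 23.44]{BC}. The next inequality is also classical; see \cite{Hal,Koh}.

\begin{lemma}\label{path}
If $\sigma>\sigma'\ge0$, then $\|w_{\sigma'}-w_\sigma\|^2\le\|w_{\sigma'}\|^2-\|w_\sigma\|^2$. In particular, $\|w_\sigma\|$ is nonincreasing in $\sigma$ and is at most $R$.
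\end{lemma}

\begin{proof}
Monotonicity of $A$ gives $(\sigma-\sigma')\ip{w_\sigma}{w_{\sigma'}-w_\sigma}\ge\sigma'\|w_{\sigma'}-w_\sigma\|^2\ge0$. Now expand $\|w_\sigma+(w_{\sigma'}-w_\sigma)\|^2$.
\end{proof}

So the regularized saddle path always has quadratic variation at most $R$. The question is whether the trajectory inherits this property.

\subsection{Jumps, Coefficient Conditions and the Cauchy Problem}

\begin{definition}
For a curve or a sequence $z$ and for $\delta>0$, the \emph{jump number} $N_\delta(z)$ is the supremum of all $n$ for which there are times $t_1<t_1'\le t_2<t_2'\le\dots\le t_n<t_n'$ with $\|z(t_i')-z(t_i)\|\ge\delta$ for every $i$.
\end{definition}

Clearly $N_\delta(z)\le V(z)^2/\delta^2$. Thus, however the time axis is cut into intervals, the curve has diameter at most $\delta$ on all but $V(z)^2/\delta^2$ of them.

We use the following conditions, for a constant $\Lambda\ge1$ and all $\tau\ge t\ge t_0$:
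\begin{align}
1+\theta-\theta t\alpha(t)&\le-1/\Lambda,\tag{$\mathcal H_1$}\label{H1}\\
(2\theta-1)\beta(t)+\theta t\dot\beta(t)&\le-\beta(t)/\Lambda,\tag{$\mathcal H_2$}\\
\alpha(t)+t\dot\alpha(t)&\le(1-1/\Lambda)\,t\beta(t)\epsilon(t),\tag{$\mathcal H_3$}\\
\alpha(t)&\le\Lambda\,t\beta(t)\epsilon(t),\tag{$\mathcal H_4$}\label{H4}\\
t^2\beta(t)\epsilon(t)&\le\Lambda\,\tau^2\beta(\tau)\epsilon(\tau).\tag{$\mathcal H_5$}\label{H5}
\end{align}
The first three are the conditions $(\mathcal K_1)$--$(\mathcal K_3)$ of \cite{ZZ} with a uniform margin. We call the regularization \emph{critical} if \eqref{H4} holds together with
\begin{equation}\tag{$\mathcal C$}\label{C}
t\beta(t)\epsilon(t)\le\Lambda\,\alpha(t).
\end{equation}

As a first-order equation for $(z,\dot z)$, the system \eqref{GTRD} has a continuous right-hand side that is globally Lipschitz in the state, locally uniformly in $t$. The Cauchy--Lipschitz theorem gives a unique global $\mathcal C^2$ solution for all initial data, as in \cite[Section 2]{ZZ}. Our estimates involve the problem and the initial data only through
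\[
M:=R+\|z(t_0)\|+t_0\|\dot z(t_0)\|+\frac{\|Az(t_0)\|}{\epsilon(t_0)} .
\]

\section{Uniform Strong Convergence of Trajectories}\label{s3}

In this section Assumption \ref{ass} and \eqref{H1}--\eqref{H5} are in force. The letter $C$ denotes positive constants that depend only on $\theta$ and $\Lambda$.

We regard all functions as functions of $s=\log(t/t_0)$ and write a prime for $d/ds$. Set
\[
b=\frac1\theta,\quad \kappa=t^2\beta,\quad c=\kappa\epsilon,\quad \mu=t\alpha-1-b,\quad \gamma=b-\frac{\kappa'}\kappa,\quad r=-\frac{\epsilon'}\epsilon\ge0 .
\]
Then \eqref{GTRD} becomes
\begin{equation}\label{log}
z''+(\mu+b)z'+\kappa\big(\nabla F(z)+J(z+\theta z')\big)+cz=0,
\end{equation}
and the coefficient conditions give
\begin{equation}\label{co1}
\mu\ge\frac b\Lambda,\quad \gamma\ge\frac b\Lambda,\quad c-\mu'\ge\frac c\Lambda,\quad \mu\le\Lambda c,\quad c(s)\le\Lambda c(\tau)\ \text{ for }s\le\tau .
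\end{equation}
Let $I_k=[k,k+1]$. Since $\gamma+r=b-c'/c$, we also have
\begin{equation}\label{co2}
c'\le bc,\qquad \int_{I_k}(\gamma+r)\,ds\le C_0:=b+\log\Lambda .
\end{equation}

\subsection{Deviation from the Regularized Saddle Path}

Differentiating an energy centered at the moving point $z_t$ produces the terms $\beta K^*\dot y_t$ and $\beta K\dot x_t$, which the path-motion condition of \cite{ZZ} has to control. We use only frozen reference points. For a fixed $w$, define
\begin{gather*}
D_w=\tfrac12(\|z\|^2-\|w\|^2),\qquad U_w=\kappa G_w(z)+cD_w,\\
Q_w=\tfrac12\|z'+b(z-w)\|^2+\tfrac{b\mu}2\|z-w\|^2,\qquad \mathcal E_w=U_w+Q_w,
\end{gather*}
together with $D_w^-=\max\{-D_w,0\}$ and $\Delta_w=\|z-w\|^2+\|z'\|^2/c$. Part (b) below is the computation of \cite[Lemma 3.1]{ZZ}, carried out for an arbitrary reference point.

\begin{lemma}\label{lyap}
There is $\omega\in(0,b/(2\Lambda)]$, depending only on $\theta$ and $\Lambda$, such that the following hold for every $w$.
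\begin{itemize}
\item[(a)] $Q_w\le Cc\Delta_w$ and $c\Delta_w\le C(Q_w+c\|z-w\|^2)$.
\item[(b)] $\mathcal E_w'+\gamma U_w+2\omega Q_w+\frac\mu2\|z'\|^2\le rcD_w^-$.
\item[(c)] If $w=w_\sigma$ with $\sigma\ge0$, then $\mathcal E_w(0)\le Cc(0)M^2$ and
\[
\frac{U_w}{c}\ge\frac{\sigma}{2\epsilon}\|z-w\|^2+\Big(1-\frac\sigma\epsilon\Big)D_w .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the triangle inequality and $b/\Lambda\le\mu\le\Lambda c$.

For (b), write $e=z-w$ and $G=G_w(z(s))$. We have $z'+be=b(z+\theta z'-w)$. Skewness of $J$ and \eqref{gap} therefore give
\[
\ip{\nabla F(z)+J(z+\theta z')}{z'+be}=\ip{\nabla F(z)+Jw}{z'+be}\ge G'+bG .
\]
Direct differentiation shows that
\begin{align*}
\ip{z''+(\mu+b)z'}{z'+be}&=Q_w'+\mu\|z'\|^2-\tfrac{b\mu'}2\|e\|^2,\\
\ip{z}{z'+be}&=D_w'+bD_w+\tfrac b2\|e\|^2,\\
\kappa(G'+bG)+c(D_w'+bD_w)&=U_w'+\gamma U_w+rcD_w .
\end{align*}
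Taking the inner product of \eqref{log} with $z'+be$, we obtain
\[
\mathcal E_w'+\gamma U_w+\mu\|z'\|^2+\tfrac b2(c-\mu')\|e\|^2\le-rcD_w .
\]
By \eqref{co1}, the last two terms on the left add up to at least $\frac\mu2\|z'\|^2+\frac{b}{2\Lambda}c\Delta_w$. Hence (b) follows from (a).

For (c), the first inequality in \eqref{gap} gives $G\ge-\sigma\ip we=\sigma(\frac12\|e\|^2-D_w)$. At $s=0$, the second one gives $\kappa G\le c\,\epsilon^{-1}\|Az\|(\|z\|+R)\le cM^2$. The other terms of $\mathcal E_w(0)$ are bounded by means of (a) and $c\ge b/\Lambda^2$.
\end{proof}

\begin{theorem}\label{track}
Under Assumption \ref{ass} and \eqref{H1}--\eqref{H5}, every trajectory of \eqref{GTRD} satisfies
\begin{equation}\label{square}
\sum_{k=0}^\infty\ \max_{t_0e^k\le t\le t_0e^{k+1}}\Big(\|z(t)-z_t\|^2+\frac{\|\dot z(t)\|^2}{\beta(t)\epsilon(t)}\Big)
+\int_{t_0}^\infty\frac{\alpha(t)\|\dot z(t)\|^2}{\beta(t)\epsilon(t)}\,dt\le CM^2 ,
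\end{equation}
where $C$ depends only on $\theta$ and $\Lambda$. Moreover, $z(t)\to\hat z$ strongly. For every $(x^*,y^*)\in\Omega$, the gap $\mathcal L(x(t),y^*)-\mathcal L(x^*,y(t))$ is at most $CM^2\epsilon(t)$ and is $o(\epsilon(t))$.
\end{theorem}

The difficulty is that the forcing term $D_w^-$ in Lemma \ref{lyap}(b) is of first order in $z-w$. We bound the deviation by this term using one point of the path. We then bound this term by a small multiple of the deviation using a second point, whose regularization parameter is much larger.

\begin{proof}
Let $\sigma_k$ be the value of $\epsilon$ at $s=k+1$, for $k\ge-1$. Let $\lambda\ge2e^{C_0}$ be a number to be fixed in Step 4. Until then, no constant depends on $\lambda$. For $0\le j\le k$, put
\[
p_k=w_{\sigma_k},\qquad q_k=w_{\lambda\sigma_k},\qquad W_{jk}=\|p_k\|^2-\|q_j\|^2 .
\]
The parameters of $p_j,q_j,p_k,q_k$ all lie in $[\sigma_k,\lambda\sigma_j]$. By Lemma \ref{path}, $W_{jk}$ therefore bounds the squared distance, and the difference of the squared norms, of any two of these four points.

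Let $r_j=\int_{I_j}r\,ds=\log(\sigma_{j-1}/\sigma_j)\le C_0$, and define the weights $\rho_j=\sum_{i\ge0}e^{-\omega|i-j|}r_i$. For $j\le k$,
\begin{equation}\label{rho}
\rho_k\le C,\qquad \rho_k\le e^{\omega(k-j)}\rho_j,\qquad r_j+\dots+r_k\le e^{\omega(k-j)}\rho_j .
\end{equation}
Finally, set
\begin{gather*}
X_k=\max_{I_k}\Delta_{p_k}+\int_{I_k}\frac\mu c\|z'\|^2ds,\qquad
d_k=\max_{I_k}\big(\|q_k\|^2-\|z\|^2\big)_+,\qquad Y_k=\rho_kd_k,\\
Z_k=e^{-\omega k}M^2+\sum_{j=0}^ke^{-\omega(k-j)}\rho_jW_{jk}.
\end{gather*}
For $w\in\{p_k,q_k\}$ and $j\le k$, we have
\begin{equation}\label{deficit}
2D_w^-\le d_j+W_{jk}\quad\text{on }I_j .
\end{equation}

\emph{Step 1: the reference point $p_k$.} First let $w=w_\sigma$ with $0\le\sigma\le\sigma_k$. On $[0,k+1]$ the function $\chi=1-\sigma/\epsilon$ takes values in $[0,1]$, and Lemma \ref{lyap}(c) gives $U_w\ge-c\chi D_w^-$. Since $\gamma\ge2\omega$, part (b) yields
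\[
\mathcal E_w'+2\omega\mathcal E_w+\tfrac\mu2\|z'\|^2\le(\gamma\chi+r)cD_w^- .
\]
Integrate this inequality up to $\tau\in I_k$ and divide by $c(\tau)$. On the right we use $c(s)\le\Lambda c(\tau)$, and on the left we use $c(\tau)\le e^bc(s)$ for $s\in[k,\tau]$. The result is
\begin{equation}\label{ahead}
\frac{\mathcal E_w(\tau)}{c(\tau)}+\frac1C\int_k^\tau\frac\mu c\|z'\|^2ds
\le Ce^{-2\omega k}M^2+C\sum_{j=0}^ke^{-2\omega(k-j)}\int_{I_j}(\gamma\chi+r)D_w^-\,ds .
\end{equation}

Now take $w=p_k$. On $I_j$ we have $\chi\le\log(\epsilon/\sigma_k)\le r_j+\dots+r_k$. Hence \eqref{co2} and \eqref{rho} give $\int_{I_j}(\gamma\chi+r)\,ds\le Ce^{\omega(k-j)}\rho_j$. On $I_k$ we have $\sigma_k/\epsilon\ge e^{-C_0}$ and $\chi\le\rho_k$. Parts (a) and (c) of Lemma \ref{lyap} then give $\mathcal E_w/c\ge\Delta_w/C-\rho_kD_w^-$ there. Together with \eqref{deficit}, this proves
\begin{equation}\label{X}
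X_k\le CZ_k+C\sum_{j=0}^ke^{-\omega(k-j)}Y_j .
\end{equation}

\emph{Step 2: the reference point $q_k$.} Take $w=q_k$. Lemma \ref{lyap}(b) implies
\[
\mathcal E_w'+\gamma\mathcal E_w\le\gamma Q_w+rcD_w^- .
\]
On $I_j$, part (a) gives $Q_w\le Cc(\Delta_{p_j}+\|p_j-q_k\|^2)\le Cc(X_j+W_{jk})$. We integrate with the factor $\exp\int\gamma$ and use $\gamma\ge2\omega$, \eqref{co1}, \eqref{co2} and \eqref{deficit}. For $\tau\in I_k$ this gives
\[
\frac{\mathcal E_w(\tau)}{c(\tau)}\le Ce^{-2\omega k}M^2+C\sum_{j=0}^ke^{-2\omega(k-j)}(X_j+d_j+W_{jk}).
\]
At every $\tau\in I_k$ with $D_w(\tau)<0$, part (c) shows that the left side is at least
\[
(\lambda e^{-C_0}-1)D_w^-(\tau)\ge\tfrac12\lambda e^{-C_0}D_w^-(\tau).
\]
Maximizing over $\tau$, multiplying by $\rho_k$ and using \eqref{rho}, we obtain
\begin{equation}\label{Y}
\lambda Y_k\le CZ_k+C\sum_{j=0}^ke^{-\omega(k-j)}(X_j+Y_j).
\end{equation}

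\emph{Step 3: the motion of the path.} We claim that
\begin{equation}\label{Z}
\sum_{k\ge0}Z_k\le C(1+\log\lambda)M^2 .
\end{equation}
Split $W_{j,j+i}=(\|p_{j+i}\|^2-\|p_j\|^2)+W_{jj}$. The first terms telescope, and their sum over $j$ is at most $iR^2$. Since $\sum_i(1+i)e^{-\omega i}\le C$, it remains to bound $\sum_j\rho_jW_{jj}$.

Let $\mathfrak m$ be the Stieltjes measure of the nondecreasing function $\sigma\mapsto-\|w_\sigma\|^2$ on $(0,\infty)$. Its mass is at most $R^2$, and $W_{jj}\le\mathfrak m([\sigma_j,\lambda\sigma_j])$. For fixed $\sigma>0$, the indices $j$ with $\sigma\in[\sigma_j,\lambda\sigma_j]$, if there are any, form a finite interval $\{j_1,\dots,j_2\}$. They satisfy $r_{j_1+1}+\dots+r_{j_2}\le\log\lambda$. Consequently,
\[
\sum_{j=j_1}^{j_2}\rho_j\le C\log\lambda+C_0\sum_{i\notin(j_1,j_2]}\ \sum_{j=j_1}^{j_2}e^{-\omega|i-j|}\le C(1+\log\lambda).
\]
Integration against $\mathfrak m$ proves \eqref{Z}.

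\emph{Step 4: summation.} Let $\mathbf X,\mathbf Y,\mathbf Z$ be the sums of $X_k,Y_k,Z_k$ over $0\le k\le n$. They are finite. Inequalities \eqref{X} and \eqref{Y} give
\[
\mathbf X\le C(\mathbf Z+\mathbf Y),\qquad \lambda\mathbf Y\le C(\mathbf Z+\mathbf X+\mathbf Y)\le C_1(\mathbf Z+\mathbf Y),
\]
where $C_1$ depends only on $\theta$ and $\Lambda$. Fix $\lambda=\max\{2e^{C_0},2C_1\}$. Then $\mathbf Y\le\mathbf Z$. Letting $n\to\infty$ and using \eqref{Z}, we find
\begin{equation}\label{sumX}
\sum_{k\ge0}X_k\le CM^2 .
\end{equation}
On $I_k$, Lemma \ref{path} gives $\|p_k-z_t\|^2\le\|w_{\sigma_k}\|^2-\|w_{\sigma_{k-1}}\|^2$, and these bounds sum to at most $R^2$. Also $t\alpha=\mu+1+b\le C\mu$. Thus \eqref{sumX} implies \eqref{square}. Since $z_t\to\hat z$, it follows that $z(t)\to\hat z$.

For the gap, apply \eqref{ahead} with $\sigma=0$ and $w=\hat z$. Here $D_w^-\le R^2/2$ and $D_w^-\to0$. The right side of \eqref{ahead} is therefore at most $CM^2$ and tends to $0$ as $k\to\infty$. Since $G_{\hat z}(z)/\epsilon\le\mathcal E_w/c+D_w^-$, Lemma \ref{omega} gives both assertions.
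\end{proof}

\subsection{Case $t\beta(t)\epsilon(t)\asymp\alpha(t)$}

Under critical regularization, the integral in \eqref{square} also controls the motion inside each geometric time interval. This gives the main result.

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass}, \eqref{H1}--\eqref{H5} and \eqref{C} hold. There is a constant $C$, depending only on $\theta$ and $\Lambda$, such that every trajectory of \eqref{GTRD} satisfies
\[
V(z)\le CM\qquad\text{and}\qquad N_\delta(z)\le\frac{C^2M^2}{\delta^2}\quad\text{for all }\delta>0 .
\]
\end{theorem}

\begin{proof}
Condition \eqref{C} gives $c\le\Lambda(\mu+1+b)\le C\mu$, so $\int_{I_k}\|z'\|^2ds\le CX_k$. Fix $s_1<\dots<s_n$, and assign each of these times to the block $[k,k+1)$ that contains it.

The squared increments with both ends in block $k$ sum to at most $(\int_{I_k}\|z'\|ds)^2\le CX_k$. By Lemma \ref{path}, the square of an increment from block $j$ to block $k>j$ is at most
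\[
3\big(X_j+X_k+\|p_k\|^2-\|p_j\|^2\big).
\]
Each block is entered at most once and left at most once, and the differences of squared norms telescope. Hence $V(z)^2\le C\sum_kX_k+3R^2$, and \eqref{sumX} applies.
\end{proof}

\subsection{Particular Cases}

Let $t_0\ge1$, $\beta(t)=t^m$ with $m\ge0$, and $\theta<1/(m+2)$. In each of the two cases below, substitution verifies \eqref{H1}--\eqref{H5} and \eqref{C} for large $\Lambda$, so that Theorems \ref{track} and \ref{main} apply.

\medskip\noindent\textbf{Case 1: inverse-time damping, possibly oscillating.} Take
\[
\alpha(t)=\frac{\alpha_0+\alpha_1\sin(\log t)}t,\qquad \epsilon(t)=\frac{c_0}{t^{m+2}},\qquad \alpha_0-|\alpha_1|>1+\frac1\theta,\qquad c_0>|\alpha_1| .
\]
The variation bound then holds together with the accelerated gap rate $o(t^{-m-2})$. When $\alpha_1=0$, every $c_0>0$ is allowed.

\medskip\noindent\textbf{Case 2: slowly vanishing or constant damping.} For $0\le q<1$, take
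\[
\alpha(t)=\frac{\alpha_0}{t^q},\qquad \epsilon(t)=\frac{c_0}{t^{m+q+1}},\qquad \alpha_0t_0^{1-q}>1+\frac1\theta,\qquad c_0>(1-q)\alpha_0 .
\]

\begin{remark}
In both cases Theorem \ref{track} remains valid if the exponent of $\epsilon$ is replaced by any smaller positive number. For large $t_0$ it also covers the logarithmic parameters of \cite[Section 4]{ZZ}, provided $\theta<1/(m+2)$. Strong convergence with a little-$o$ gap rate is already known for the related systems in \cite{LX1,LX2}. The new conclusions here are the uniform estimates \eqref{square} and $V(z)\le CM$.
\end{remark}

\section{Halpern's Iteration and an Explicit Primal-Dual Method}\label{s4}

The first-order discrete counterpart of critical regularization is Halpern's iteration
\begin{equation}\label{hal}
v_{n+1}=\frac1{n+1}v_1+\frac n{n+1}Tv_n,\qquad n\ge1 .
\end{equation}
Here $T$ is a nonexpansive self-map of a closed convex subset of a real Hilbert space, and $\operatorname{Fix}T\ne\emptyset$. Wittmann \cite{Wit} proved that $v_n$ converges strongly to the fixed point nearest to $v_1$. For linear $T$, the iterates are the ergodic averages $\frac1n\sum_{i<n}T^iv_1$.

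The linear theory of \cite{JOR} rests on the spectral theorem. We replace it by the following lemma, which controls all mutual distances through one scalar sequence. After a translation, assume that $v_1=0$, and put
\[
\nu_n=\Big(1+\frac1n\Big)\|v_{n+1}\|^2,\qquad S_n=\sum_{i=1}^{n-1}\nu_i .
\]

\begin{lemma}\label{super}
For all integers $m,h\ge1$,
\[
m(m+h)\|v_{m+h}-v_m\|^2\le h\,(S_{m+h}-S_m-S_h).
\]
\end{lemma}

\begin{proof}
Fix $h$, and denote the left side by $B_m$. We have $Tv_n=(1+1/n)v_{n+1}$. Apply the identity
\[
\|a\xi-a'\xi'\|^2=aa'\|\xi-\xi'\|^2+(a-a')\big(a\|\xi\|^2-a'\|\xi'\|^2\big)
\]
with $a=1+1/m$, $a'=1+1/(m+h)$, $\xi=v_{m+1}$ and $\xi'=v_{m+h+1}$. It gives
\[
B_{m+1}+h(\nu_m-\nu_{m+h})=m(m+h)\|Tv_{m+h}-Tv_m\|^2\le B_m .
\]
Since $B_1=(1+h)\|v_{1+h}\|^2=h\nu_h$, the claim follows by induction on $m$.
\end{proof}

\begin{theorem}\label{halpern}
Let $T$ be a nonexpansive self-map of a closed convex subset of a real Hilbert space, with $\operatorname{Fix}T\neq\emptyset$. Then the sequence \eqref{hal} satisfies
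\[
V\big((v_n)\big)\le31\,\dist(v_1,\operatorname{Fix}T).
\]
\end{theorem}

\begin{proof}
Let $v_1=0$, $R_0=\dist(0,\operatorname{Fix}T)$ and $\varphi_k=2^{-k}S_{2^k}$. Lemma \ref{super} with $m=h=2^k$ shows that $\varphi_k$ is nondecreasing. By Wittmann's theorem $\nu_n\to R_0^2$, so $0\le\varphi_k\le R_0^2$.

For $0\le j\le k$, let $h=2^j$ and $m_l=2^k+lh$, where $0\le l<2^{k-j}$. The nonnegative numbers $a_l=S_{m_l+h}-S_{m_l}-S_h$ satisfy
\begin{equation}\label{tele}
\sum_la_l=2^k(2\varphi_{k+1}-\varphi_k-\varphi_j)\le2^{k+1}(\varphi_{k+1}-\varphi_j).
\end{equation}
As is usual for variation inequalities, we treat short and long increments separately.

\emph{Short increments.} Let $V_k$ be the quadratic variation of $(v_n)$ on $2^k\le n\le2^{k+1}$. Lemma \ref{super} and \eqref{tele} give
\[
\sum_l\|v_{m_l+h}-v_{m_l}\|^2\le2^{j-k+1}(\varphi_{k+1}-\varphi_j).
\]
We now use the Rademacher--Menshov argument. Every subinterval of the block with integer endpoints is a nonoverlapping union of dyadic intervals, at most two of each length. Minkowski's inequality therefore yields
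\[
V_k\le\sqrt2\sum_{i=0}^k\big(2^{1-i}(\varphi_{k+1}-\varphi_{k-i})\big)^{1/2}.
\]
For each $i$ we have $\sum_{k\ge i}(\varphi_{k+1}-\varphi_{k-i})\le(i+1)R_0^2$. By Minkowski's inequality and then the Cauchy--Schwarz inequality,
\begin{equation}\label{short}
\Big(\sum_kV_k^2\Big)^{1/2}\le2R_0\sum_{i\ge0}\sqrt{i+1}\,2^{-i/2}\le2(1-2^{-1/2})^{-3/2}R_0\le13R_0 .
\end{equation}

\emph{Long increments.} Exchanging the roles of the two integers in Lemma \ref{super} gives $\|v_{m_l+h}-v_h\|^2\le a_l/h$. Average over $l$ and use \eqref{tele}. This shows that some $n\in(2^k,2^{k+1}]$ satisfies $\|v_n-v_{2^j}\|^2\le2(\varphi_{k+1}-\varphi_j)$. Hence any increment from the block $[2^j,2^{j+1})$ to a later block $[2^k,2^{k+1})$ has norm at most
\[
V_j+V_k+\sqrt{2(\varphi_{k+1}-\varphi_j)} .
\]

Consider any increasing sequence of indices. Each block is entered at most once and left at most once. The corresponding numbers $\varphi_{k+1}-\varphi_j=(\varphi_{k+1}-\varphi_k)+(\varphi_k-\varphi_j)$ sum to at most $2R_0^2$. By \eqref{short}, the increments between blocks have $\ell^2$ norm at most $28R_0$, and those inside blocks have $\ell^2$ norm at most $13R_0$. Finally, $28^2+13^2<31^2$.
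\end{proof}

We apply this theorem to the primal-dual map of Condat \cite{Con} and V\~u \cite{Vu}.

\begin{corollary}\label{alg}
Let $f,g,K$ satisfy Assumption \ref{ass}. Let $L>0$ be a Lipschitz constant of $\nabla F$, and let $\eta=1/(L+2\|K\|)$. Define $T(x,y)=(x^+,y^+)$ by
\[
x^+=x-\eta(\nabla f(x)+K^*y),\qquad y^+=y-\eta\big(\nabla g(y)-K(2x^+-x)\big).
\]
Then the iterates $v_1=0$, $v_{n+1}=\frac n{n+1}Tv_n$ converge strongly to $\hat z$, and $V((v_n))\le54R$.
\end{corollary}

\begin{proof}
Let $P(x,y)=(x-\eta K^*y,\,y-\eta Kx)$ and $\|z\|_P^2=\ip{Pz}z$. Then $\frac12\|z\|^2\le\|z\|_P^2\le\frac32\|z\|^2$, and
\[
P(z-Tz)=\eta(\nabla F(z)+JTz).
\]
In particular $\operatorname{Fix}T=\Omega$. For $d=z-w$ and $d^+=Tz-Tw$, skewness of $J$ and cocoercivity of $\nabla F$ give
\[
\|d\|_P^2-\|d^+\|_P^2-\|d-d^+\|_P^2=2\eta\ip{\nabla F(z)-\nabla F(w)}{d^+}\ge-\tfrac{\eta L}2\|d-d^+\|^2 .
\]
As $\eta L\le1$, the map $T$ is nonexpansive for $\|\cdot\|_P$.

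By Lemma \ref{omega}, $Kx$ and $K^*y$ are constant on $\Omega$, and hence so is $\ip{Kx}y$. Thus $\hat z$ also minimizes $\|z\|_P^2=\|z\|^2-2\eta\ip{Kx}y$ over $\Omega$. Wittmann's theorem gives the convergence, and Theorem \ref{halpern} gives $V((v_n))\le31\sqrt3\,R\le54R$.
\end{proof}

\section{Sharpness Examples}\label{s5}

Three constructions show the limits of the preceding results. All of them have $\mathcal Y=\R$, $K=0$ and $g=0$, so that \eqref{problem} reduces to the minimization of $f$.

\subsection{Optimality of the Order $\delta^{-2}$}

At step $k$, a \emph{deterministic first-order method} evaluates $f$ and $\nabla f$ at one point and then outputs a point $x_k$. Both points may depend in any way on the answers received so far. Let $\mathcal F_n$ be the class of convex functions on $\R^n$ that have a $1$-Lipschitz gradient and a minimizer of norm at most $1$.

\begin{theorem}\label{lower}
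Let $n\ge2$ and $\delta=1/(2\sqrt n)$. Suppose that the outputs of a deterministic first-order method converge to the minimum-norm minimizer for every $f\in\mathcal F_n$. Then, for some $f\in\mathcal F_n$,
\[
N_\delta\big((x_k)\big)\ge n-1=\frac1{4\delta^2}-1 .
\]
\end{theorem}

\begin{proof}
We use a resisting oracle in the sense of \cite{NY}. Let $\rho=1/(8\sqrt n)$, $I=[(1-\rho)/\sqrt n,\,1/\sqrt n]$ and $a_j=(e_1+\dots+e_j)/\sqrt n$. A \emph{piece} is a function $u\mapsto\lambda\dist(u_i,I')^2$, where $0<\lambda\le1$ and $I'\subset I$ is a closed interval.

Let $\Psi$ be a supremum of pieces whose intervals are nested in each coordinate. Then $\Psi$ is finite and convex, and its zero set $B$ is a nonempty box. Its Moreau envelope
\[
f(x)=\min_u\big\{\Psi(u)+\tfrac12\|x-u\|^2\big\}
\]
belongs to $\mathcal F_n$ and has $\operatorname{argmin}f=B$. Moreover $\nabla f(x)=x-u(x)$, where $u(x)$ is the minimizing point.

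Since $0\le\Psi\le\dist(\cdot,B)^2$, we have $\partial\Psi=\{0\}$ on $B$. Hence $x\notin B$ implies $\Psi(u(x))>0$. Adding pieces whose values at $u(x)$ do not exceed $\Psi(u(x))$ changes neither $f(x)$ nor $\nabla f(x)$. So, after finitely many queries outside $B$, any new piece can be given a weight $\lambda$ small enough to preserve all earlier answers. We always choose the weights in this way.

The oracle works in stages $j=1,\dots,n$. Stage $j$ begins by adding a piece for coordinate $j$ with the interval $I$. Whenever a query lies in the current box, the oracle first shrinks the $j$th interval to a nondegenerate closed subinterval that excludes the query, and adds the corresponding piece. It then answers with the current $f$. The stage ends as soon as an output lies within $2\rho$ of $a_j$.

Suppose that stage $j$ never ends. The supremum of all the pieces then defines a function in $\mathcal F_n$ that is consistent with the entire run. Its minimum-norm minimizer has its first $j$ coordinates in $I$ and the others equal to $0$, so it lies within $\rho$ of $a_j$. The outputs converge to this point, which is a contradiction.

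Thus all $n$ stages end, and the final $f$ is consistent with all the answers. Outputs that end consecutive stages are at least $1/\sqrt n-4\rho=\delta$ apart.
\end{proof}

Corollary \ref{alg} attains this lower bound up to an absolute constant.

\begin{remark}
The order $\delta^{-2}$ is also sharp in Theorem \ref{main}. Take $f(x)=\sum_{i=1}^n\lambda_i(x_i-n^{-1/2})^2$ and zero initial data. The coordinates evolve independently. Each converges to $n^{-1/2}$, but stays near $0$ until any prescribed time if $\lambda_i$ is small. Choosing the $\lambda_i$ successively gives $M\le2$ and $n$ jumps of size $1/(2\sqrt n)$.
\end{remark}

\subsection{Regularization Weaker than Critical}

\begin{theorem}\label{weak}
Let $\alpha(t)=\alpha_0/t$ with $\alpha_0>1$, and let $\beta(t)=t^m$ with $m\ge0$. Let $\epsilon$ satisfy Assumption \ref{ass} and $\liminf_{t\to\infty}t^2\beta(t)\epsilon(t)=0$. For every $n\ge1$, there is a convex function $f$ on $\R^{n+1}$ with Lipschitz gradient such that the trajectory of \eqref{GTRD} with zero initial data has $M\le2$ and $N_1(z)\ge n$.
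\end{theorem}

The proof makes the trajectory follow a long polygon of the kind that underlies the examples of Baillon \cite{Bai} and Hundal \cite{Hun}.

\begin{proof}
We have $y\equiv0$. With $a=\alpha_0-1$ and $\ell=m+2$, equation \eqref{log} reads
\[
x''+ax'+\kappa\nabla f(x)+cx=0,\qquad \kappa'=\ell\kappa,\qquad c'\le\ell c .
\]

\emph{The polygon.} Let $e_0,\dots,e_n$ be an orthonormal basis. Choose an integer $P\ge2$ so large that $\vartheta=\pi/(2P)$ and $N=nP$ satisfy $\cos^N\vartheta\ge3/4$. Put $\xi_0=0$. For $i=jP+l$ with $0\le j<n$ and $1\le l\le P$, put
\[
\xi_i=\cos^i\vartheta\,\big(\cos(l\vartheta)e_j+\sin(l\vartheta)e_{j+1}\big)-e_0,\qquad
\nu_i=-\sin(l\vartheta)e_j+\cos(l\vartheta)e_{j+1}.
\]
Then $\xi_i-\xi_{i-1}=h_i\nu_i$ with $h_i=\cos^{i-1}\vartheta\,\sin\vartheta$. Moreover,
\begin{equation}\label{poly}
\ip{\nu_i}{\xi_{i'}-\xi_i}\ge0\ \ (i'\ge i),\qquad \ip{\nu_i}{-e_0-\xi_i}=0,\qquad \|\xi_{(j+1)P}-\xi_{jP}\|>1 .
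\end{equation}

\emph{Motion along one edge.} The equation $B''+aB'+e^{\ell u}B=0$ has a solution with $(B,B')\to(1,0)$ as $u\to-\infty$. It is a multiple of $e^{-au/2}J_{a/\ell}(2e^{\ell u/2}/\ell)$, where $J_{a/\ell}$ is the Bessel function. It has a first zero $u_0$, and $B'<0$ on $(-\infty,u_0]$.

Continue $1-B$ beyond $u_0$ as a solution of $\phi''+a\phi'=0$. The continued function increases to a finite limit greater than $1$. Dividing by this limit, we get an increasing function $\phi$ and a number $\phi_0\in(0,1)$ such that
\[
\phi''+a\phi'=e^{\ell u}(\phi_0-\phi)_+,\qquad \phi(-\infty)=0,\quad\phi(\infty)=1,\quad\phi'(\pm\infty)=0 .
\]
Define
\[
\psi_i(x)=\tfrac12\big(\phi_0h_i-\ip{\nu_i}{x-\xi_{i-1}}\big)_+^2,\qquad \zeta_i(u)=\xi_{i-1}+\phi(u)h_i\nu_i .
\]
Then $\zeta_i''+a\zeta_i'+e^{\ell u}\nabla\psi_i(\zeta_i)=0$. By \eqref{poly} and $\phi_0<1$, there are $\rho>0$ and $u_1\in\R$ with the following property. On the ball of radius $\rho$ about $\zeta_i(u)$, every $\psi_j$ with $j<i$ vanishes, and so does $\psi_i$ when $u\ge u_1$.

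\emph{The objective.} Given a large $T$, choose $s_*\ge0$ with $c(s_*)\le e^{-\ell(N+1)T}$. Then $\int_{s_*}^{s_*+NT}c\,ds\le e^{-\ell T}/\ell$. Put
\[
s_i=s_*+\big(i-\tfrac12\big)T,\qquad f=\sum_{i=1}^N\frac{\psi_i}{\kappa(s_i)} .
\]
Since $f\ge0=f(-e_0)$, we have $R\le1$. Also $\nabla f(0)\to0$ as $T\to\infty$, so $M\le2$ for large $T$. By \eqref{poly}, it suffices to prove that
\begin{equation}\label{ind}
(x,x')(s_*+iT)\to(\xi_i,0)\quad\text{as }T\to\infty,\qquad 0\le i\le N .
\end{equation}

\emph{Proof of \eqref{ind}.} The energy $\|x'\|^2/(2\kappa)+f(x)+\frac\epsilon2\|x\|^2$ is nonincreasing, so $\|x'\|^2\le2\kappa f(0)$. As $\kappa(s_*)f(0)=\mathcal O(e^{-\ell T/2})$, integration gives \eqref{ind} for $i=0$.

Assume \eqref{ind} for $i-1$, and put $d(u)=x(s_i+u)-\zeta_i(u)$ for $|u|\le T/2$. As long as $\|d\|<\rho$,
\[
\|d''+ad'\|\le e^{\ell u}\mathbf 1_{\{u\le u_1\}}\|d\|+C_2\big(e^{\ell(u-T)}+c(s_i+u)\big),
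\]
with $C_2$ independent of $T$. The last term accounts for the $\psi_j$ with $j>i$ and for the Tikhonov term. Its integral over $|u|\le T/2$ tends to $0$. The coefficient of $\|d\|$ is integrable on $\R$.

The function $\Theta=\|d+d'/a\|+\|d'\|/a$ satisfies $\|d\|\le\Theta$ and $\Theta'\le\frac2a\|d''+ad'\|$ almost everywhere. By the induction hypothesis, $\Theta(-T/2)\to0$. Gronwall's lemma shows that, for large $T$, the bound $\|d\|<\rho$ persists on the whole interval and $\Theta(T/2)\to0$. This proves \eqref{ind} for $i$.
\end{proof}

\begin{corollary}\label{iff}
Let $\alpha(t)=\alpha_0/t$ and $\beta(t)=t^m$, where $m\ge0$ and $m+2<1/\theta<\alpha_0-1$. Let $\epsilon$ satisfy Assumption \ref{ass}, and suppose that $t^2\beta(t)\epsilon(t)$ is bounded. The following are equivalent:
\begin{itemize}
\item[(i)] $\liminf_{t\to\infty}t^2\beta(t)\epsilon(t)>0$;
\item[(ii)] one constant $C$ satisfies $V(z)\le CM$ for all problems and initial data;
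\item[(iii)] $N_1(z)$ is bounded over all finite-dimensional problems and initial data with $M\le2$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (i), $t^2\beta\epsilon$ lies between two positive constants, and $\alpha+t\dot\alpha=0$. Hence \eqref{H1}--\eqref{H5} and \eqref{C} hold for large $\Lambda$, and Theorem \ref{main} gives (ii). Clearly (ii) implies (iii). By Theorem \ref{weak}, (iii) implies (i).
\end{proof}

For instance, with $\beta\equiv1$, uniformity is already lost at $\epsilon(t)=1/(t^2\log t)$.

\subsection{Regularization Stronger than Critical}

\begin{example}\label{strong}
Condition \eqref{C} cannot be removed from Theorem \ref{main}. Let $t_0=2$, $\alpha(t)=\alpha_0/t$, $\beta\equiv1$ and $2<1/\theta<\alpha_0-1$. Let $\epsilon$ be nonincreasing and of class $\mathcal C^1$, with $\epsilon(2)=1$ and $\epsilon=2^{-k}$ on $[2^k+1,2^{k+1}]$ for $k\ge1$. Then $1\le t\epsilon(t)\le4$, so \eqref{H1}--\eqref{H5} hold for large $\Lambda$.

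Take $f_k(x)=2^{-k-1}(x-1)^2$ and zero initial data, so that $M\le2$. Use the variable $u=2^{-k/2}(t-2^{k+1})$. As $k\to\infty$, the coefficients of the equation converge, boundedly and almost everywhere on compact intervals, to those of
\[
x_{uu}+(x-1)+\chi(u)x=0,\qquad \chi(u)=\begin{cases}1,&u<0,\\ 1/2,&u>0.\end{cases}
\]
By \eqref{square}, the values of $(x,x_u)$ at $u=0$ are bounded uniformly in $k$. A subsequence of the trajectories therefore converges locally uniformly to a solution of this equation.

The equilibria on the two half-lines are $1/2$ and $2/3$. So the limit is a nonconstant periodic function on at least one half-line. Consequently, for some $\delta>0$, the jump numbers $N_\delta$ of these trajectories are unbounded in $k$.
\end{example}

\section{Conclusion}\label{s6}

The regularized saddle path always has quadratic variation at most the norm of the minimum-norm saddle point. Under \eqref{H1}--\eqref{H5}, the trajectory of \eqref{GTRD} stays close to this path in a square-summable sense, with no assumption on the motion of the path. Under critical regularization it inherits the variation bound. Halpern's iteration with weights $1/(n+1)$ obeys the same kind of bound. The resulting order $\delta^{-2}$ is the best dimension-free jump bound available to a deterministic first-order method that selects the minimum-norm solution.

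Two cases are not settled here. The proofs use the uniform margins in the compatibility conditions, so they do not cover the boundary cases allowed in \cite{ZZ}. Also, Example \ref{strong} uses a staircase parameter. We do not know whether a uniform jump bound holds for inverse-time damping and a pure power $\epsilon(t)=c_0t^{-p}$ that decays more slowly than the critical one.

\begin{thebibliography}{99}
\bibitem{ACR} H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization. J. Math. Anal. Appl. 457 (2018), 1065--1094.
\bibitem{AR} J. Avigad, J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. Ergodic Theory Dynam. Systems 35 (2015), 1009--1027.
\bibitem{Bai} J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. 28 (1978), 369--376.
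\bibitem{BGBS} P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under H\"older error bounds. arXiv:2601.14451.
\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Springer, 2017.
\bibitem{BN} R. I. Bo\c{t}, D.-K. Nguyen, Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals. arXiv:2406.00852.
\bibitem{CPS} R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differential Equations 245 (2008), 3753--3763.
\bibitem{Con} L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. 158 (2013), 460--479.
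\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. 73 (1967), 957--961.
\bibitem{HHF} X. He, R. Hu, Y. Fang, A second order primal-dual dynamical system for a convex-concave bilinear saddle point problem. Appl. Math. Optim. 89 (2024).
\bibitem{Hun} H. S. Hundal, An alternating projection that does not converge in norm. Nonlinear Anal. 57 (2004), 35--61.
\bibitem{JOR} R. L. Jones, I. V. Ostrovskii, J. M. Rosenblatt, Square functions in ergodic theory. Ergodic Theory Dynam. Systems 16 (1996), 267--305.
\bibitem{Koh} U. Kohlenbach, On quantitative versions of theorems due to F. E. Browder and R. Wittmann. Adv. Math. 226 (2011), 2764--2795.
\bibitem{KS} U. Kohlenbach, P. Safarik, Fluctuations, effective learnability and metastability in analysis. Ann. Pure Appl. Logic 165 (2014), 266--304.
\bibitem{LX1} H. Li, Y. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions. arXiv:2609.06420.
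\bibitem{LX2} H. Li, Y. Xiao, Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems. arXiv:2610.39133.
\bibitem{NY} A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{SBC} W. Su, S. Boyd, E. J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. 17(153) (2016), 1--43.
\bibitem{SHL} X. Sun, L. He, X.-J. Long, Tikhonov regularized inertial primal-dual dynamics for convex-concave bilinear saddle point problems. arXiv:2409.05301.
\bibitem{Vu} B. C. V\~u, A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math. 38 (2013), 667--681.
\bibitem{Wit} R. Wittmann, Approximation of fixed points of nonexpansive mappings. Arch. Math. 58 (1992), 486--491.
\bibitem{ZZ} B. Zhang, X. Zhang, Tikhonov-regularized second-order primal-dual dynamics for convex-concave bilinear saddle point problems. arXiv:2601.23120.
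\end{thebibliography}

\end{document}
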